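# Weighted Shortest Paths with Stretch Two in Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give deterministic Congested Clique algorithms for approximate all-pairs shortest paths (APSP) in undirected graphs with polynomially bounded positive integer weights. One has stretch $2+\epsilon$ and takes $O(\log\log\log n+1/\epsilon)$ rounds. Another has stretch exactly $2$ and takes $O(\log n)$ rounds. To our knowledge, the best stretch previously known for weighted graphs was $3+\epsilon$ in a subpolynomial number of rounds, and $7^4+\epsilon$ in $O(\log\log\log n)$ rounds. Any stretch below $2$ is at least as hard as Boolean matrix multiplication.

The main step is a reduction that turns any constant-factor approximation of APSP into a $(2+\epsilon)$-approximation in $O(1/\epsilon)$ rounds. Hence all constant stretches above $2$ have the same round complexity, up to an additive constant.

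## 1 Introduction

The Congested Clique consists of $n$ nodes, any two of which can exchange $O(\log n)$ bits in a round. In the APSP problem each node starts with its incident edges in a graph $G$, and must estimate its distance to every other node. An estimate $\delta$ has *stretch* $\alpha$ if $d(u,v)\le\delta(u,v)\le\alpha\, d(u,v)$ for all $u,v$.

Stretch $2$ is the natural target. An algorithm with smaller stretch distinguishes distance $2$ from distance at least $4$ in a three-layer graph, and therefore multiplies Boolean matrices [9]. The known Congested Clique algorithms for that problem take polynomially many rounds [4].

Polylogarithmic algorithms became possible through hopsets. Censor-Hillel et al. [3] used them to compute $(1+\epsilon)$-approximate distances from $O(\sqrt n)$ sources, and Nazari [14] showed that much sparser hopsets support such queries. To pass from $\sqrt n$ sources to all pairs, one routes each node through a nearby source. In weighted graphs this gives stretch $3+\epsilon$, or an estimate of at most $(2+\epsilon)d(u,v)+(1+\epsilon)W$, where $W$ is the heaviest edge on a shortest path [3]. The term $W$ can be as large as the distance itself.

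Later work reduced the number of rounds. Dory and Parter [11] obtained stretch $2+\epsilon$ in $\mathrm{poly}(\log\log n)$ rounds for unweighted graphs. For weighted graphs, Bui et al. [2] obtained stretch $7^4+\epsilon$ in $O(\log\log\log n)$ rounds. Cho et al. [6] made their algorithm deterministic, with a larger constant stretch. These results leave open whether weighted graphs admit any constant stretch below $3$ in $n^{o(1)}$ rounds. We close the gap between $2$ and $3$.

### 1.1 Our contribution

Throughout, graphs are undirected and their weights are positive integers bounded by $\mathrm{poly}(n)$. As usual in this model, local computation is unrestricted.

**Stretch $2+\epsilon$.** Our main result matches the best known round complexity for any constant stretch.

**Theorem 1.** *For every $0<\epsilon\le1$, there is a deterministic Congested Clique algorithm that computes APSP with stretch $2+\epsilon$ in $O(\log\log\log n+1/\epsilon)$ rounds.*

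The term $\log\log\log n$ comes from a single call to the algorithm of [6]. The rest is the following reduction.

**Theorem 2.** *Let $\alpha\ge1$ be a constant and let $0<\epsilon\le 1$. Given APSP estimates with stretch $\alpha$, estimates with stretch $2+\epsilon$ can be computed deterministically in $O(1/\epsilon)$ rounds.*

Bui et al. [2, Question 1.1] ask whether constant stretch is possible in $O(1)$ rounds. We do not settle this question. By Theorem 2, a positive answer for any constant gives a positive answer for every constant above $2$.

**Stretch exactly 2.** With logarithmically many rounds we need neither $\epsilon$ nor an initial estimate.

**Theorem 3.** *There is a deterministic Congested Clique algorithm that computes APSP with stretch $2$ in $O(\log n)$ rounds.*

| Reference | Graphs | Stretch | Rounds (constant $\epsilon$) |
|---|---|---|---|
| [3] | weighted | $3+\epsilon$ | $O(\log^2 n)$ |
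| [11] | unweighted | $2+\epsilon$ | $\mathrm{poly}(\log\log n)$ |
| [2], randomized | weighted | $7^4+\epsilon$ | $O(\log\log\log n)$ |
| [6] | weighted | $O(1)$ | $O(\log\log\log n)$ |
| Theorem 1 | weighted | $2+\epsilon$ | $O(\log\log\log n)$ |
| Theorem 3 | weighted | $2$ | $O(\log n)$ |

### 1.2 Overview of techniques

Each node $u$ first learns a list of its approximately nearest $\sqrt n$ nodes. Let $r(u)$ be the radius of this list. Consider a pair $u,v$ at distance $D$ that the lists do not already resolve. As with the small and big clusters of [7, 14], we distinguish two cases according to the sizes of neighborhoods.

**Far pairs.** Suppose that $r(u)\le D/2$. A set of $\tilde O(\sqrt n)$ *hubs* meets all lists, and a detour from $u$ to its hub costs at most $D$. We take further detours to hubs at every second step along the path, so that consecutive hubs are only a constant number of hops apart. Detours of this kind are standard in the analysis of hopsets. Here all of them together, including the first, cost at most $D$.

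**Near pairs.** If both radii exceed $D/2$, then a shortest path runs from $u$ to a node $x$ in the list of $u$, crosses one edge $xy$, and continues inside the list of $v$. This case is the source of the term $W$ in [3]. Examining all such paths would require multiplying a sparse matrix by the full weight matrix.

We use the pivot hierarchy and midpoint argument from the sequential algorithm of Baswana and Kavitha [1] (see also [10]). Suppose that the ball of radius $D/2$ around $u$ is the larger of the two, and has about $\rho$ nodes. Then $u$ hands this ball to one of $n/\rho$ *pivots*. The result is a matrix with $n/\rho$ rows and $n\rho$ finite entries. Multiplying it directly by the weight matrix takes $n^2\rho$ operations. However, for every $\rho$ this product splits into $O(n)$ tasks, each with only $O(n)$ words of input and output. The partitioning is in the spirit of the sparse products of [3]. Summing over the $O(\log n)$ values of $\rho$ gives Theorem 3.

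**All levels at once.** For Theorem 2 we must handle $\Theta(\log n)$ levels, each of which appears to use the entire bandwidth. Two observations make this possible.

- An unresolved near pair has $D=\Theta(r(u))$. So $u$ takes part in only $O(1/\epsilon)$ levels, whatever the destination is.
- The list radii of $x$ and of the pivot are within a factor $O(1/\epsilon)$ of $D$. Using these radii as local units of length, every entry of the dense matrices fits in $O(\log(1/\epsilon))$ bits.

For constant $\epsilon$, a level then costs $O(n)$ *bits* per node on average. All levels together fit in $O(1)$ rounds.

## 2 Models and Notation

The nodes are $V=\{1,\dots,n\}$. A *word* has $\Theta(\log n)$ bits, and in a round each node may send a different word to every other node. We assume that $n$ is larger than a sufficiently large constant. By simulating isolated dummy nodes we may assume that $n=4^I$, and we put $k=2^I=\sqrt n$.

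If the weights are at most $n^c$, we give every missing edge the weight $n^{c+2}$. Finite distances do not change, and at the end we report every estimate of at least $n^{c+2}$ as $\infty$. Let $A$ be the resulting weight matrix, with zero diagonal, and let $d$ be its distance matrix. A given estimate $\delta$ keeps its stretch when it is replaced by $\min\{\lfloor\delta\rfloor,n^{c+2}\}$.

Matrix products and powers are min-plus: $(X\star Y)(u,v)=\min_x (X(u,x)+Y(x,v))$. Inequalities between matrices are entrywise.

**Two modes.** We describe a single algorithm with a parameter $\lambda=1+\epsilon$ and a round budget $O(\tau)$.

- In the *exact mode*, $\epsilon=0$ and $\tau=\log n$.
- In the *rounded mode*, $1/\log n\le\epsilon\le1/10$ and $\tau=1/\epsilon$, and an estimate $\delta$ with constant stretch $\alpha$ is given. We replace $A(u,v)$ by $\min\{A(u,v),\delta(u,v),\delta(v,u)\}$. This preserves $d$ and ensures that $A\le\alpha d$.

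Hidden constants may depend on $c$ and $\alpha$.

## 3 Algorithmic Tools

We use two results as black boxes. The other tools in this section are variants of known techniques, and we prove them in the form that we need.

**Constant stretch** [6, Theorem 1.4]. For undirected graphs with weights in $\{1,\dots,\mathrm{poly}(n)\}$, APSP with stretch $O(1)$ can be computed deterministically in $O(\log\log\log n)$ rounds.

**Lenzen's routing and sorting** [12]. The following tasks take $O(1)$ deterministic rounds. The first is to deliver a set of one-word messages, if each node sends and receives $O(n)$ of them. The second is to sort one-word keys, at most $n$ per node, so that node $j$ receives the keys of ranks $(j-1)n+1,\dots,jn$.

**A shared table.** We keep all matrices in a table of $O(n^2)$ one-word cells. An *update* replaces a cell by the minimum of its content and a given word. A cell may be divided into shorter fields, in which case the minimum is taken in each field. Writing is an update of a cell initialized to $\infty$.

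**Lemma 4.** *Let $q\ge1$. If each node issues $O(qn)$ reads, or $O(qn)$ updates, then they can be served in $O(q)$ rounds.*

*Proof.* Each node stores $O(n)$ cells. Take a batch of at most $n$ requests per node, sort it by address, and let each node merge the requests it now holds for the same address. An address remains at $j$ nodes only if its run crosses $j-1$ of the $n-1$ boundaries between nodes. Hence each node is the target of $O(n)$ merged requests, and these can be routed. Answers retrace the same steps. ∎

Suppose that each node holds at most $n$ items, and that each item has one of at most $n$ labels. By sorting, we can write the items into the table in order of their labels in $O(1)$ rounds. Node $j$ can also add up and broadcast the number of items with label $j$. All nodes can then agree on how to cut the items of each label into consecutive *chunks*.

**Fixing random choices.** The next lemma combines Newman's sampling argument [15] with the distributed method of conditional expectations [5].

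**Lemma 5.** *Let $\omega$ be drawn from a finite distribution known to all nodes. Suppose that each node $u$ holds a function $f_u$ of $\omega$ with values in $[0,\mathrm{poly}(n)]$, taken from a commonly known family of $2^{\mathrm{poly}(n)}$ functions. In $O(1)$ deterministic rounds the nodes can agree on an outcome $\omega$ with $\sum_u f_u(\omega)\le\sum_u\mathbb E f_u+2n$.*

*Proof.* Round the functions up to integers. By Hoeffding's inequality and a union bound, for some constant $q$ there is a sequence of $n^q$ outcomes on which every rounded function has average at most its expectation plus $1$. All nodes compute the lexicographically first such sequence.

An index into the sequence has $q$ digits in base $n$, and we fix them one at a time. Node $u$ sends node $j$ the sum of its rounded function over the indices that extend the current prefix by the digit $j$. Node $j$ broadcasts the total, and a digit with the smallest total is chosen. The average over the remaining indices never increases. ∎

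**Local shortcuts.** The following is a form of the $\sqrt n$-nearest hopset of Bui et al. [2]. For a graph $\Gamma$, let $r^*_\Gamma(x)$ be the $k$-th smallest distance from $x$, counting $x$ itself. We write $r^*$ when $\Gamma$ is the input graph.

**Lemma 6.** *Let $\Gamma$ be a complete undirected graph on at least $k$ of the nodes, with polynomially bounded positive integer weights. Suppose that its weight matrix $M$ satisfies $M\le\alpha d_\Gamma$. In $O(1)$ rounds we can compute a matrix $C$ with $d_\Gamma\le C\le M$ and the following property. Every shortest path from $x$ to $z\ne x$ contains a node $x'$ such that $C^2(x,x')=d_\Gamma(x,x')$, and either $x'=z$ or $d_\Gamma(x,x')\ge r^*_\Gamma(x)/\alpha$.*

*Proof.* Let $K(x)$ consist of the $k$ nodes with the smallest values $M(x,\cdot)$. Node $x$ reads the $k^2=n$ weights inside $K(x)$. It sets $C(x,y)$ to the distance in this induced subgraph if $y\in K(x)$, and to $M(x,y)$ otherwise.

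If $d_\Gamma(x,y)<r^*_\Gamma(x)/\alpha$, then $M(x,y)<r^*_\Gamma(x)$, and so $y\in K(x)$. The same holds for all nodes on a shortest path from $x$ to $y$. Thus $C(x,y)=d_\Gamma(x,y)$.

Let $x'$ be the first node of the given path at distance at least $r^*_\Gamma(x)/\alpha$ from $x$, or $z$ if there is no such node. One hop reaches the predecessor of $x'$ at exact cost, and one edge of the path then reaches $x'$. ∎

## 4 Nearest Lists and Pivots

**Lists.** Each node $u$ will hold an ordered list $N(u)$ of $k$ distinct nodes, together with integer estimates $b(u,x)\ge d(u,x)$. The list starts with $u$, we have $b(u,u)=0$, and the estimates are nondecreasing. Let $r(u)$ be the last estimate, and put $b(u,x)=\infty$ for $x\notin N(u)$. We require that
$$\min\{b(u,x),\,r(u)\}\le\lambda\, d(u,x)\qquad\text{for all }u,x.\tag{1}$$
In other words, if $\lambda d(u,x)<r(u)$, then $x$ is in the list and $b(u,x)\le\lambda d(u,x)$.

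**Lemma 7.** *Lists satisfying (1) can be computed in $O(\tau)$ rounds. They also satisfy*
$$r(u)/\lambda-d(u,z)\;\le\; r(z)\;\le\;\lambda\,\big(r(u)+d(u,z)\big)\qquad\text{for all }u,z.\tag{2}$$

*Proof.* We use filtered squaring, as in [3]. Let $X\ge d$ be a matrix with zero diagonal and at least $k$ finite entries in each row. Let $[X]$ keep the $k$ smallest entries of each row and replace the others by $\infty$. Let $r_X(u)$ be the largest entry kept in row $u$, and put $\bar X(u,x)=\min\{X(u,x),r_X(u)\}$.

Node $u$ can compute its row of $X'=[X]\star[X]$ by reading $k^2=n$ entries. We claim that
$$\bar X'(u,z)\le\bar X(u,x)+\bar X(x,z)\qquad\text{for all }u,x,z.$$
If $x$ is dropped from row $u$, then $\bar X(u,x)=r_X(u)\ge r_{X'}(u)$, and the claim holds. Otherwise $\bar X(u,x)=X(u,x)$, and row $u$ of $X'$ is at most $X(u,x)$ plus row $x$ of $[X]$. This gives both $X'(u,z)\le X(u,x)+[X](x,z)$ and $r_{X'}(u)\le X(u,x)+r_X(x)$, so the claim holds again.

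Start from a finite matrix $F\ge d$ with zero diagonal, square $\lceil\log h\rceil$ times in this way, and take the filtered rows as the lists. Then $\min\{b(u,z),r(u)\}\le F^h(u,z)$. It suffices to ensure that
$$F^h(u,z)\le\lambda\, d(u,z)\quad\text{whenever }d(u,z)\le r^*(u).\tag{3}$$
Indeed, (3) gives (1) for at least $k$ nodes $z$ within distance $r^*(u)$. If we had $r(u)>\lambda r^*(u)$, all of them would have estimates below $r(u)$, which is impossible. So $r(u)\le\lambda r^*(u)$, which gives (1) for the remaining nodes. Moreover $r^*(u)\le r(u)$ and $|r^*(u)-r^*(z)|\le d(u,z)$, and (2) follows.

In the exact mode, take $F=A$ and $h=n$.

In the rounded mode, let $F$ be the matrix $C$ of Lemma 6. Suppose that $d(u,z)\le r^*(u)$. Every node $x$ on a shortest path from $u$ to $z$ has $r^*(x)\ge r^*(u)-d(u,x)\ge d(x,z)$. So two hops cover at least a $1/\alpha$ fraction of the remaining distance, at exact cost. After $j=\lceil\alpha\ln(\alpha/\epsilon)\rceil$ such steps, the remaining distance is at most $\epsilon d(u,z)/\alpha$. Since $F\le\alpha d$, one last hop costs at most $\epsilon d(u,z)$. Thus (3) holds with $h=2j+1$. ∎

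**Pivots.** Each node $x$ will receive a level $\ell(x)\in\{0,\dots,I\}$. We use the following notation.

- $S_i$ is the set of nodes of level at least $i$.
- The *pivot* $p_i(u)$ is the first node of $N(u)$ in $S_i$, if there is one.
- $N_i(u)$ is the longest prefix of $N(u)$ with no node of level greater than $i$.
- For $R\ge0$, $\ell(u,R)$ is the largest level of a node $x$ with $b(u,x)\le R$.

Directly from the definitions, if $i=\ell(u,R)$ then
$$b(u,p_i(u))\le R,\qquad\text{and}\qquad\{x: b(u,x)\le R\}\subseteq N_j(u)\ \text{ for all }j\ge i.\tag{4}$$

The set $J(u)$ of *active levels* of $u$ consists of the values $\ell(u,R)$ for certain radii $R$. In the exact mode we take all $R\ge0$. In the rounded mode we take the integer powers of $\lambda$ in $[r(u)/2,\,r(u))$. In both modes $|J(u)|=O(\tau)$. Put
$$m_i=\sum_u|N_i(u)|,\qquad e_i=\sum_{u:\ i\in J(u)}|N_i(u)|.$$

**Lemma 8.** *In $O(1)$ rounds the nodes can agree on the levels, and on a set $S$ of hubs, such that:*

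*(a) $S$ meets every list, and $|S|=O(k\log n)$;*

*(b) $\sum_i 2^i|S_i|=O(n\log n)$ and $\sum_i e_i/2^i=O(\tau n)$;*

*(c) $|S_i|=O((i+1)^2n/2^i)$ and $m_i=O((i+1)^2n2^i)$ for every $i$.*

*Proof.* Choose the levels independently with $\Pr[\ell(x)\ge i]=2^{-i}$ for $0\le i\le I$. Put each node in $S$ independently with probability $4\ln n/k$. A list misses $S$ with probability at most $n^{-4}$. We also have $\mathbb E|N_i(u)|\le2^{i+1}$. For $i<I$ this is a geometric waiting time, and for $i=I$ it holds because $k=2^I$.

We claim that $\mathbb E\sum_{i\in J(u)}|N_i(u)|/2^i=O(\tau)$. In the exact mode this follows by summing over all levels.

In the rounded mode, fix one of the $O(\tau)$ radii $R$ of $u$. These radii do not depend on the levels. Let $t$ be the number of list entries with estimate at most $R$, and put $L=\ell(u,R)$. For $i<I$, the event $L=i$ depends only on the first $t$ entries and has probability at most $e^{-t/2^{i+1}}$. Conditioned on this event, $|N_i(u)|$ has expectation at most $t+2^{i+1}$. Also $|N_I(u)|/2^I=1$. Hence
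$$\mathbb E\big[\,|N_L(u)|/2^L\,\big]\le 2+\sum_{i\ge0}\frac{t}{2^i}\,e^{-t/2^{i+1}}=O(1),$$
which proves the claim.

Now define
$$f_u=n^3\,\mathbf 1[N(u)\cap S=\emptyset]+\frac{k\,\mathbf 1[u\in S]+2^{\ell(u)}}{\log n}+\frac1\tau\sum_{i\in J(u)}\frac{|N_i(u)|}{2^i}+\sum_{i=0}^I\frac{2^i\,\mathbf 1[u\in S_i]+|N_i(u)|/2^i}{(i+1)^2}.$$
Each of the four terms has expectation $O(1)$. As a function of the random choices, $f_u$ is determined by the list and the estimates of $u$. So Lemma 5 gives an outcome with $\sum_uf_u=O(n)$, and this bound implies (a), (b) and (c). ∎

Each node $u$ fixes a hub $s(u)\in S\cap N(u)$. Note that $b(u,s(u))\le r(u)$.

## 5 Congested Clique APSP Algorithm

All nodes broadcast their radii $r(u)$, which we use as local units of length. Let $x$ be a node and let $z$ be a nonnegative integer or $\infty$. In the exact mode, put $\langle z\rangle_x=z$. In the rounded mode, let $\langle z\rangle_x$ be $z$ rounded up to a multiple of $\lceil\epsilon r(x)\rceil$ if $z\le6r(x)/\epsilon$, and let it be $\infty$ otherwise.

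This map is monotone and never decreases its argument. In the rounded mode,
$$\langle z\rangle_x\le z+\epsilon r(x)\qquad\text{if }z\le 6r(x)/\epsilon.\tag{5}$$
Given $x$, the value $\langle z\rangle_x$ has an order-preserving code of $\varphi$ bits. Here $\varphi=O(\log(1/\epsilon))$ in the rounded mode and $\varphi=O(\log n)$ in the exact mode. In both modes $\varphi=O(\tau)$.

**Algorithm 1.**

1. Compute the lists, levels and hubs (Lemmas 7 and 8).
2. *Near pairs.* For every level $i$, every $p\in S_i$ and all $x,y,v\in V$, let
$$P_i(p,x)=\min\{b(u,p)+b(u,x):\ u\in V,\ i\in J(u),\ p_i(u)=p,\ x\in N_i(u)\},$$
$$X_i(p,y)=\min_{x}\big\langle P_i(p,x)+\langle A(x,y)\rangle_x\big\rangle_p,$$
$$Y_i(p,v)=\min_{y\in N_i(v)}\big(X_i(p,y)+b(v,y)\big).$$
Empty minima are $\infty$. Put $\mathrm{near}(u,v)=\min_{i\in J(u)}\big(b(u,p_i(u))+Y_i(p_i(u),v)\big)$.
3. *Far pairs.* Let $U(x,y)=\min\{A(x,y),b(x,y),b(y,x)\}$, and let $T$ consist of the rows of $U^8$ indexed by $S$. For $p,q\in S$ put $Q(p,q)=\min\{A(p,q),T(p,q),T(q,p)\}$. Compute the distance matrix $d_Q$ of the graph $(S,Q)$, and then $Z=d_Q\star T$. Put $\mathrm{far}(u,v)=b(u,s(u))+Z(s(u),v)$.
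4. For each pair, output the minimum of $b$, $\mathrm{near}$ and $\mathrm{far}$ over both orders of the pair.

In the rounded mode, the products in Step 3 are computed approximately, with all errors upward. We first analyze the stretch for exact products, and account for the error in Lemma 12.

### Stretch

By the triangle inequality, every entry of every matrix above is at least the distance between its two indices. So the output is never too small.

Fix $u\ne v$, and put $D=d(u,v)$ and $\theta=\lambda^4$. If $r(u)>\lambda D$ or $r(v)>\lambda D$, then the output is at most $\lambda D$ by (1). Assume from now on that $r(u),r(v)\le\lambda D$. Call the pair *near* if both radii exceed $\theta D/2$, and *far* otherwise.

**Lemma 9.** *For a near pair, $\min\{\mathrm{near}(u,v),\mathrm{near}(v,u)\}\le(\lambda^2+\lambda+6\epsilon)D$.*

*Proof.* A shortest path from $u$ to $v$ has consecutive nodes $x,y$ with $d(u,x)\le D/2$ and $d(y,v)\le D/2$. In the exact mode let $R=D/2$. In the rounded mode let $R$ be the integer power of $\lambda$ in $[\lambda D/2,\lambda^2D/2)$. In both modes $r(u)/2\le R<r(u)$, and the same holds for $v$. By (1),
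$$b(u,x)\le\lambda d(u,x)\le R,\qquad b(v,y)\le\lambda d(v,y)\le R.$$
By symmetry we may assume that $i=\ell(u,R)\ge\ell(v,R)$. Then $i\in J(u)$. Put $p=p_i(u)$. By (4) we have $b(u,p)\le R$, $x\in N_i(u)$ and $y\in N_i(v)$. In particular $P_i(p,x)\le R+b(u,x)\le 2R$.

We next bound the two rounding errors in the rounded mode. Both nodes $z\in\{p,x\}$ have $d(u,z)\le R$. So (2) gives
$$\frac{\epsilon D}{2}\le\frac{(\lambda^3-\lambda^2)D}{2}\le r(z)\le2\lambda r(u)\le3D.$$
By (5), rounding a number that is at most $3D$ in the unit of $p$ or of $x$ adds at most $3\epsilon D$. This applies to $A(x,y)=d(x,y)\le D$. It then applies to
$$P_i(p,x)+\langle A(x,y)\rangle_x\le2R+D+3\epsilon D\le3D.$$

Thus in both modes $X_i(p,y)\le R+b(u,x)+d(x,y)+6\epsilon D$. We conclude that
$$\mathrm{near}(u,v)\le R+X_i(p,y)+b(v,y)\le2R+\lambda D+6\epsilon D\le(\lambda^2+\lambda+6\epsilon)D.\qquad∎$$

**Lemma 10.** *For a far pair with $r(u)\le r(v)$, we have $\mathrm{far}(u,v)\le2\theta D$.*

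*Proof.* Note that (1) also holds with $\theta$ in place of $\lambda$. Fix a shortest path $\pi$ from $u$ to $v$, and let $y$ be its last node with $\theta d(y,v)\ge r(v)$. This node exists because $r(v)\le\theta D$, and it differs from $v$. Applying (1) to $v$ and the successor of $y$ gives $U^2(y,v)\le\theta d(y,v)$.

Put $x_0=u$. Let $x_{j+1}$ be the first node of $\pi$ after $x_j$ with $\theta d(x_j,x_{j+1})\ge r(x_j)$, as long as there is such a node no later than $y$. Let $x_m$ be the last node defined.

Applying (1) to $x_j$ and the predecessor of $x_{j+1}$ gives $U^2(x_j,x_{j+1})\le\theta d(x_j,x_{j+1})$. Also $\theta d(x_m,y)<r(x_m)$, so $U(x_m,y)\le\theta d(x_m,y)$. We obtain a walk in $U$ from $u$ to $v$ of length at most $\theta D$. It uses two hops from each $x_j$ to $x_{j+1}$, and three hops from $x_m$ to $v$.

We claim that
$$\sum_{j=1}^{m-1}r(x_j)\le\theta D-2r(u).$$
For $m=0$ the sum is empty, and the claim holds because the pair is far. For $m\ge1$, the segments from $x_j$ to $x_{j+1}$ and the segment from $y$ to $v$ are edge-disjoint. Hence $\sum_{j=0}^{m-1}r(x_j)+r(v)\le\theta D$, and the claim follows from $r(v)\ge r(u)$.

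Split $\{1,\dots,m-1\}$ into odd and even indices, and choose the class with the smaller sum of radii. At $x_0$ and at every chosen $x_j$, insert the detour $x_j\to s(x_j)\to x_j$, which costs at most $2r(x_j)$. Together the detours cost at most $2r(u)+(\theta D-2r(u))=\theta D$.

In the new walk, consecutive inserted hubs are at most $6$ hops apart, and the last one is at most $8$ hops from $v$. So $Z(s(u),v)$ is at most the length of the walk from $s(u)$ onward. The first hop was charged $r(u)\ge b(u,s(u))$. Therefore $\mathrm{far}(u,v)\le2\theta D$. ∎

### Round Complexity

Step 1 takes $O(\tau)$ rounds, and Step 4 takes $O(1)$ rounds. We now implement the other two steps.

**Lemma 11.** *Step 2 takes $O(\tau)$ rounds.*

*Proof.* **Computing the matrices $X_i$.** Each node $y$ writes the column $(\langle A(x,y)\rangle_x)_{x\in V}$ into the table, packed in fields of $\varphi$ bits. This one copy serves all levels. The columns of each $X_i$ are packed in the same way. They fit in the table, since $\sum_i|S_i|=O(n)$ by Lemma 8(c).

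We represent $P_i$ by the $e_i$ triples $\big(p_i(u),\,x,\,b(u,p_i(u))+b(u,x)\big)$, without removing duplicates. Over all levels, a node creates at most $k(I+1)\le n$ triples.

Fix a level $i$ and put $\rho=2^i$. Divide $V$ into $\rho$ intervals of $n/\rho$ nodes, and label each triple by its level and the interval containing $x$. There are $O(k)$ labels over all levels, so all levels can be sorted together. Cut the triples of each label into chunks of size $\lceil e_i/\rho\rceil$, the last of which may be smaller. Level $i$ then has at most $2\rho$ chunks.

Also divide $V$ into $n/\rho$ blocks of $\rho$ columns. A *task* consists of one chunk and one block. Each level has at most $2n$ tasks, and we assign at most two of them to each node. A task does the following.

- It reads its chunk.
- For each of its $\rho$ columns $y$, it reads the $n/\rho$ consecutive fields $\langle A(x,y)\rangle_x$ in the interval of its chunk.
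- For each such $y$ and each $p\in S_i$, it evaluates the minimum that defines $X_i(p,y)$ over the triples of its chunk. It updates column $y$ of $X_i$ with these values.

Since rounding is monotone, the updates produce exactly $X_i$. The number of words that a task reads or updates is
$$O\left(\frac{e_i}{2^i}+\frac{(n+2^i|S_i|)\,\varphi}{\log n}+2^i\right),$$
where the last term accounts for partly used words. By Lemma 8(b), the sum over all $I+1$ levels is $O(\tau n+\varphi n+k)=O(\tau n)$. By Lemma 4, all levels together take $O(\tau)$ rounds.

**Computing the matrices $Y_i$.** For level $i$ put $a=2^{\lfloor i/2\rfloor}$, and divide $V$ into $a$ intervals of $n/a$ nodes. Consider the $m_i$ triples $(y,v,b(v,y))$ with $y\in N_i(v)$. Label each by its level and the intervals containing $y$ and $v$. Again there are $O(k)$ labels in total and at most $n$ triples per node.

Cut the triples of each label into chunks of size $n$, the last of which may be smaller. Cut $S_i$ in the same way into batches of $a$ rows. By Lemma 8(c), level $i$ has at most $a^2+m_i/n=O((i+1)^22^i)$ chunks and $O((i+1)^2n/2^{3i/2})$ batches.

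A task now consists of one chunk and one batch. It reads its chunk and at most $a\cdot(n/a)=n$ entries of $X_i$, and it updates at most $n$ entries of $Y_i$. The total number of tasks is
$$\sum_iO\big((i+1)^4\,n/2^{i/2}\big)=O(n).$$
We distribute them evenly, so this takes $O(1)$ rounds.

Finally, node $u$ reads the row $Y_i(p_i(u),\cdot)$ for each $i\in J(u)$. These are $O(\tau n)$ reads. ∎

**Lemma 12.** *In the exact mode, Step 3 takes $O(\log n)$ rounds. In the rounded mode it takes $O(1)$ rounds, if the values $\mathrm{far}(u,v)$ may be increased by a factor of at most $\lambda^{16}$.*

*Proof.* **Products.** Computing $T$ and $Z$ takes eight products. After padding with $\infty$, each multiplies an $|S|\times n$ matrix by an $n\times n$ matrix.

Let $g=\Theta(\log^{1/3}n)$ be a power of two. Divide $S$ into $g^2$ nearly equal parts, and divide $V$ into $k/g$ intervals of $gk$ nodes. Assign to each node one of the $g^2(k/g)^2=n$ choices of a part, an inner interval and a column interval. Since $|S|=O(k\log n)$, its two input blocks and its output block have
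$$O\big(n\log n/g+g^2n\big)=O(n\log^{2/3}n)$$
entries. So an exact product takes $O(\log^{2/3}n)$ rounds.

In the rounded mode, round each positive input entry and each partial output up to the nearest number of the form $\lfloor\lambda^j\rfloor$. Each rounding loses a factor of at most $\lambda$. Since $\epsilon\ge1/\log n$, the exponent $j$ takes $O(\log\log n)$ bits, and we reserve codes for $0$ and $\infty$. With packed rows, each block occupies $O(n)$ words. A product thus takes $O(1)$ rounds and loses a factor of at most $\lambda^2$. Step 3 uses only sums and minima, so the total loss is at most $\lambda^{16}$.

**Distances between hubs.** We compute $d_Q$ exactly in both modes. If $|S|\le k$, one node reads all of $Q$. Assume that $|S|>k$, and put $t=\lceil\sqrt{\log n}\rceil$.

Given an $S\times S$ matrix $M\ge d_Q$ with zero diagonal, we can compute in $O(1)$ rounds a matrix $M'$ with $d_Q\le M'\le M^t$. For this we use the partition method of [8]. Divide $S$ into $O(t\log n)$ parts of size at most $k/(t+1)$. There are $2^{O(\sqrt{\log n}\log\log n)}\le n$ tuples of $t+1$ parts, and we assign each tuple to a different node. That node reads the at most $k^2=n$ entries of $M$ inside the union of its parts. It computes all distances within this union and updates $M'$ with them. Every walk of $t$ hops lies in one such union, so $M'\le M^t$.

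In the exact mode, $O(\log n)$ of these steps turn $Q$ into $d_Q$.

In the rounded mode we have $Q\le A\le\alpha d\le\alpha d_Q$ on $S\times S$. So Lemma 6 applies to $(S,Q)$ and gives a matrix $C$. We show that $C^h=d_Q$ for some $h=O(\log^2n)$, by a packing argument as in [13].

Traverse a shortest path of $(S,Q)$ by the two-hop steps of Lemma 6. Every step other than the last advances at least $r_Q^*(z)/\alpha$ from its starting node $z$. Fix a power of two $\sigma$. Among the starting nodes of these steps, consider those with $r^*_Q(z)\in[\sigma,2\sigma)$, and select every $\lceil4\alpha\rceil$-th one. The selected nodes are at pairwise distance at least $4\sigma$. Their balls of radius $r_Q^*(z)$ are therefore disjoint, and each contains at least $k$ hubs.

Hence there are $O(|S|/k)=O(\log n)$ steps for each of the $O(\log n)$ values of $\sigma$, which proves the bound on $h$. Since $t^5\ge h$ for large $n$, five of the steps above turn $C$ into $d_Q$. ∎

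### Proofs of the theorems

*Proof of Theorem 3.* Run the exact mode, in which $\lambda=\theta=1$. By Lemmas 9 and 10 the stretch is $2$. By Lemmas 7, 8, 11 and 12 the algorithm takes $O(\log n)$ rounds. ∎

*Proof of Theorem 2.* By the same lemmas, the rounded mode with parameter $\epsilon'$ takes $O(1/\epsilon')$ rounds. With $\lambda=1+\epsilon'$, its stretch is at most
$$\max\{\lambda^2+\lambda+6\epsilon',\ 2\lambda^{20}\}.$$
For $\epsilon'=\epsilon/100$ this is at most $2+\epsilon$. If $\epsilon'<1/\log n$, we use Theorem 3 instead, which then takes $O(\log n)=O(1/\epsilon)$ rounds. ∎

*Proof of Theorem 1.* Run the constant-stretch algorithm of [6], and apply Theorem 2 to its output. ∎
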